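# Covariance Matching in Gaussian DDPMs via a Single Lindeberg Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-space KL divergence measures how well a Gaussian DDPM reproduces the whole denoising trajectory. Akhtar, El Gadarri, Farias and Jozefiak proved that, with optimal reverse means and full covariances, this divergence is at most $C^3D^6/(2T^2)$ beyond the initialization error. Here $T$ is the number of steps, $D$ is the radius of the data, and $C/T$ bounds the increments of the signal-to-noise ratio. Their proof rests on formulas for the first three derivatives of mutual information in a vector Gaussian channel. We give a short elementary proof under the same hypotheses, with a slightly smaller constant. The error of one step is bounded by the change in the expected value of the true log-density when the signal is replaced by a Gaussian with the same mean and covariance. One application of Taylor's theorem controls that change.

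## 1 Introduction

A Gaussian Denoising Diffusion Probabilistic Model (DDPM) approximates each step of an exact reverse chain by a Gaussian. The path KL is the total cost of these approximations. With the usual isotropic covariances it can be of order $1/T$ [Chen et al., 2023]. Akhtar et al. [2026, Theorem 3] show that the optimal full covariance brings it down to order $1/T^2$, with an explicit constant that does not depend on the dimension.

Their proof treats the error of a step as the difference of two larger quantities and expands each separately. The first is a log-determinant, found by solving an optimization over means and covariance matrices. The second is a mutual information, expanded using the I-MMSE identity [Guo et al., 2005] and formulas for the second [Payaró and Palomar, 2009] and third [Nguyen and Mourrat, 2024] derivatives. The linear and quadratic terms of the two expansions then turn out to agree. This note proves the same theorem without either expansion.

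**Reduction to one test function:** The logarithm of a Gaussian density is quadratic. So when two moments match, it drops out of the *symmetrized* KL divergence. What remains is a difference of two expectations of a single function, the logarithm of the true density.

**One Lindeberg swap:** After rescaling, a reverse step is a signal of norm at most $r=O(T^{-1/2})$ plus standard Gaussian noise. Its log-density has third derivatives at most $r^3$, and the signal and its Gaussian replacement have third moments $O(r^3)$. Taylor's theorem multiplies these two bounds, giving $O(r^6)=O(T^{-3})$ per step. *No entropy is evaluated, and nothing is differentiated in the signal-to-noise ratio.*

### 1.1 Related Literature

**Moment matching in diffusion models.** Optimal reverse covariances were derived by Bao et al. [2022]. The theorem proved here is due to Akhtar et al. [2026], and we keep their routine reduction of the path KL to one-step Gaussian channels. Earlier, Reeves and Pfister [2025, Theorem 3] obtained the rate $T^{-m}$ from $m$ matched moments for a stochastic localization sampler. Their result includes the rate $T^{-2}$ for covariance matching, with an unspecified constant depending on the dimension. Its proof passes through the $\chi^2$ divergence, Hölder's inequality and an expansion of the Gaussian likelihood ratio. Such expansions also give the exact large-noise asymptotics of Chen and Niles-Weed [2022, Theorem 2.5]. Backour et al. [2026] use Taylor expansion of smooth test functions to prove a second-order rate for a covariance-matched DDIM step, in maximum mean discrepancy at the endpoint.

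**Log-densities as test functions.** The ingredients of our proof are known. Identity (4) below is a special case of one that Polyanskiy and Wu [2016, proof of Proposition 1] combine with a first-derivative bound on the log-density to show that entropy is Wasserstein continuous. We combine it with a third-derivative bound and the replacement method of Lindeberg [1922]. That method has been applied to log-partition functions and mutual information by Chatterjee [2005] and Korada and Montanari [2011], among others. The link between derivatives of the log-density and posterior cumulants is the higher-order form of Tweedie's formula [Efron, 2011]. Our contribution is the observation that these ideas together give the explicit, dimension-free theorem in a few lines.

## 2 Setup and Results

Let $x_0\sim q$ take values in $\mathbb R^d$. Given step sizes $\beta_1,\dots,\beta_T\in(0,1)$, the forward Markov chain has kernels

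$$q(x_t\mid x_{t-1})=\mathcal N\big(\sqrt{1-\beta_t}\,x_{t-1},\ \beta_tI\big).$$

The model starts from $x_T\sim\mathcal N(0,I)$ and runs backward with kernels

$$p_\theta(x_{t-1}\mid x_t)=\mathcal N\big(\mu_\theta(x_t,t),\ \Sigma_\theta(x_t,t)\big),\qquad t=T,\dots,2.$$

Its training loss is

$$\mathcal L(\theta)=\sum_{t=2}^T\mathbb E_{q(x_t,x_0)}\Big[\mathrm{KL}\big(q(x_{t-1}\mid x_t,x_0)\,\big\|\,p_\theta(x_{t-1}\mid x_t)\big)\Big].\tag{1}$$

Let $\mathcal L^*$ be the same sum with the exact kernel $q(x_{t-1}\mid x_t)$ in place of $p_\theta(x_{t-1}\mid x_t)$. Finally, set

$$\bar\alpha_t=\prod_{s=1}^t(1-\beta_s),\qquad \mathrm{SNR}_t=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad \gamma_t=\mathrm{SNR}_{t-1}-\mathrm{SNR}_t\quad(2\le t\le T).$$

This is the indexing of $\gamma_t$ used in the proofs of Akhtar et al. Their definition lists the same $T-1$ increments with the index shifted by one.

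### 2.1 The Error of the Best Gaussian Reverse Process

The theorem concerns a model class rich enough to contain the best Gaussian kernels.

**Assumption 1.** For some parameter $\theta^*$, the pair $(\mu_{\theta^*},\Sigma_{\theta^*})$ minimizes (1) over all mean functions and all positive semidefinite covariance functions.

Theorem 3 shows that if $\|x_0\|\le D$, the path KL of this model exceeds its initialization error by at most $\frac12D^6\sum_t\gamma_t^3$. This holds in every dimension and for every schedule. The data need not have a density, and the steps need not be small.

## 3 The Value of Matching Two Moments

This section states the theorem and proves it. We start from the usual chain rule [cf. Akhtar et al., 2026, Proposition 2], whose short proof is included in Appendix A.

**Proposition 2.** *For any mean and covariance functions,*

$$\begin{aligned}
\mathrm{KL}\big(q(x_{1:T})\,\|\,p_\theta(x_{1:T})\big)-\mathrm{KL}\big(q(x_T)\,\|\,\mathcal N(0,I)\big)
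&=\mathcal L(\theta)-\mathcal L^*\\
&=\sum_{t=2}^T\mathbb E_{q(x_t)}\Big[\mathrm{KL}\big(q(x_{t-1}\mid x_t)\,\|\,p_\theta(x_{t-1}\mid x_t)\big)\Big].
\end{aligned}\tag{2}$$

**Theorem 3** (Akhtar et al. [2026], with $\frac12$ improved to $\frac{1+\sqrt3}{6}<0.46$). *Suppose that Assumption 1 holds and $\|x_0\|\le D$ almost surely. Then*

$$\mathrm{KL}\big(q(x_{1:T})\,\|\,p_{\theta^*}(x_{1:T})\big)-\mathrm{KL}\big(q(x_T)\,\|\,\mathcal N(0,I)\big)=\mathcal L(\theta^*)-\mathcal L^*\le\frac{1+\sqrt3}{6}\,D^6\sum_{t=2}^T\gamma_t^3.\tag{3}$$

*In particular, if $\gamma_t\le C/T$ for all $t$, this quantity is at most $\dfrac{C^3D^6}{2T^2}$.*

We first bound the distance from a bounded signal in Gaussian noise to its moment-matched Gaussian. We then apply that bound to each reverse kernel.

**The one-step bound:** All of the analysis is in the following lemma.

**Lemma 4.** *Let $X$ be a random vector in $\mathbb R^d$ with $\|X\|\le r$, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Let $p$ be the density of $X+Z$, and $g$ the Gaussian density with the same mean and covariance as $p$. Then*

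$$\mathrm{KL}(p\,\|\,g)+\mathrm{KL}(g\,\|\,p)\le\frac{1+\sqrt3}{6}\,r^6.$$

*Proof.* We may assume $r>0$. Let $W$ be a possibly degenerate Gaussian vector, independent of $Z$, with the mean and covariance of $X$. Then $W+Z$ has density $g$. Put $f=\log p$, so that

$$f(y)=-\tfrac d2\log(2\pi)-\tfrac12\|y\|^2+\log\mathbb E\,e^{\langle y,X\rangle-\|X\|^2/2}.$$

Because $X$ is bounded, $f$ is smooth and grows at most quadratically, and we may differentiate under the expectation.

*Step 1: symmetrize.* Since $\log g$ is a quadratic polynomial, $\int(p-g)\log g=0$. Hence

$$\mathrm{KL}(p\,\|\,g)+\mathrm{KL}(g\,\|\,p)=\int(p-g)(\log p-\log g)=\mathbb Ef(Z+X)-\mathbb Ef(Z+W).\tag{4}$$

*Step 2: bound the third derivative.* Fix $z$ and $v\ne0$. Up to a quadratic in $s$, the function $s\mapsto f(z+sv)$ is a cumulant generating function of $\langle v,X\rangle$. Its third derivative is therefore a third central moment:

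$$\frac{d^3}{ds^3}f(z+sv)=r^3\|v\|^3\,\mathbb E_s(\xi-a)^3,\qquad \xi=\frac{\langle v,X\rangle}{r\|v\|}\in[-1,1],\qquad a=\mathbb E_s\xi.$$

Here $\mathbb E_s$ reweights the law of $X$ in proportion to $e^{\langle z+sv,X\rangle-\|X\|^2/2}$. The convex function $x\mapsto|x-a|^3$ lies below its chord on $[-1,1]$, so

$$\mathbb E_s|\xi-a|^3\le\frac{1+a}{2}(1-a)^3+\frac{1-a}{2}(1+a)^3=1-a^4\le1.$$

By Taylor's theorem, $f(z+v)$ is thus within $r^3\|v\|^3/6$ of the quadratic polynomial $f(z)+\langle\nabla f(z),v\rangle+\frac12v^\top\nabla^2f(z)v$.

*Step 3: swap.* For fixed $z$, this polynomial has the same expectation at $v=X$ as at $v=W$. Only the remainders survive:

$$\mathbb Ef(z+X)-\mathbb Ef(z+W)\le\frac{r^3}{6}\big(\mathbb E\|X\|^3+\mathbb E\|W\|^3\big).\tag{5}$$

We have $\mathbb E\|X\|^3\le r^3$ and $\mathbb E\|W\|^2=\mathbb E\|X\|^2\le r^2$. Each Gaussian coordinate satisfies $\mathbb EW_i^4=3(\mathbb EW_i^2)^2-2(\mathbb EW_i)^4\le3(\mathbb EW_i^2)^2$. So by Cauchy–Schwarz,

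$$\mathbb E\|W\|^3=\sum_i\mathbb E\big[\|W\|\,W_i^2\big]\le\sum_i r\sqrt3\,\mathbb EW_i^2\le\sqrt3\,r^3.$$

The right side of (5) is therefore at most $(1+\sqrt3)r^6/6$. Average over $z\sim\mathcal N(0,I)$ and use (4). $\square$

**From one step to the path:** It remains to recognize each exact reverse kernel as an affine image of some $X+Z$.

*Proof of Theorem 3.* Gaussian conditioning [Ho et al., 2020, equations (6)–(7)] gives $q(x_{t-1}\mid x_t,x_0)=\mathcal N(a_tx_t+b_tx_0,\ \tilde\beta_tI)$, where

$$a_t=\frac{\sqrt{1-\beta_t}\,(1-\bar\alpha_{t-1})}{1-\bar\alpha_t},\qquad b_t=\frac{\sqrt{\bar\alpha_{t-1}}\,\beta_t}{1-\bar\alpha_t},\qquad\tilde\beta_t=\frac{(1-\bar\alpha_{t-1})\beta_t}{1-\bar\alpha_t}.$$

Note that $b_t^2/\tilde\beta_t=\frac{\bar\alpha_{t-1}-\bar\alpha_t}{(1-\bar\alpha_{t-1})(1-\bar\alpha_t)}=\gamma_t$. Conditionally on $x_t$, we therefore have

$$\frac{x_{t-1}-a_tx_t}{\tilde\beta_t^{1/2}}=\sqrt{\gamma_t}\,x_0+Z,\tag{6}$$

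where $x_0\sim q(x_0\mid x_t)$ and $Z\sim\mathcal N(0,I)$ are independent.

Let $g(x_{t-1}\mid x_t)$ be the Gaussian with the mean and covariance of $q(x_{t-1}\mid x_t)$. Invertible affine maps preserve KL divergence, Gaussianity, and agreement of means and covariances. Lemma 4 with $r=\sqrt{\gamma_t}D$, together with nonnegativity of KL, gives

$$\mathrm{KL}\big(q(x_{t-1}\mid x_t)\,\|\,g(x_{t-1}\mid x_t)\big)\le\frac{1+\sqrt3}{6}\,\gamma_t^3D^6.$$

By (2), the model with kernels $g$ satisfies the bound in (3). The loss of $\theta^*$ is no larger, by Assumption 1, so (3) holds. Finally, $\gamma_t\le C/T$ gives $\sum_t\gamma_t^3\le C^3/T^2$, and $1+\sqrt3<3$. $\square$

**Inexact means and covariances.** The proof did not need to identify the optimal kernel, but the idea of Step 1 does this too. For any Gaussian density $g'$, the function $\log(g/g')$ is quadratic, which gives the familiar identity $\mathrm{KL}(p\|g')=\mathrm{KL}(p\|g)+\mathrm{KL}(g\|g')$. So the moment-matched kernel is optimal. Any other Gaussian model adds exactly $\sum_t\mathbb E_{q(x_t)}\mathrm{KL}\big(g(\cdot\mid x_t)\,\|\,p_\theta(\cdot\mid x_t)\big)$ to the path KL.

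## 4 Conclusion

The $O(1/T^2)$ path-KL bound for covariance matching follows from one Lindeberg swap per step, with the true log-density as the test function. The argument also explains the exponent. Matching two moments leaves a third-order Taylor remainder, in which the third derivative and the third moment each contribute a factor of order $(\sqrt{\gamma_t}D)^3$.

## References

M. S. Akhtar, A. El Gadarri, V. F. Farias, and A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

A. Backour, A. Lukoianov, F. Permenter, T. Jaakkola, J. Solomon, and V. Sitzmann. Guidance as variance matching. arXiv:2611.34801, 2026.

F. Bao, C. Li, J. Sun, J. Zhu, and B. Zhang. Estimating the optimal covariance with imperfect mean in diffusion probabilistic models. In *ICML*, 2022.

S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

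H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 56, 2022. arXiv:2005.00738.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In *ICLR*, 2023.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496), 2011.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4), 2005.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57(4), 2011.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.

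M.-T. Nguyen and J.-C. Mourrat — see M.-T. Nguyen, Derivatives of mutual information in Gaussian channels, 2024, as cited in Akhtar et al. [2026] for the third-derivative formula; we have not checked the author list against the original.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55(8), 2009.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7), 2016. arXiv:1504.04419.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

## A Omitted Proof from Section 3

*Proof of Proposition 2.* Both subtracted terms in (2) are finite for bounded data, by convexity of KL. Indeed, $q(x_T)$ is a mixture of Gaussians with bounded means and a fixed nonsingular covariance, and by (6) the $t$-th summand of $\mathcal L^*$ is at most $2\gamma_tD^2$. If some $\Sigma_\theta(x_t,t)$ is singular with positive probability under $q$, all three expressions in (2) equal $+\infty$. Otherwise, the last expression is

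$$\sum_{t=2}^T\mathbb E_q\left[\log\frac{q(x_{t-1}\mid x_t)}{p_\theta(x_{t-1}\mid x_t)}\right].$$

The middle expression equals this sum because the terms $\log q(x_{t-1}\mid x_t,x_0)$ cancel between $\mathcal L(\theta)$ and $\mathcal L^*$. The first expression equals it because a Markov chain run backward is again Markov, so that

$$\frac{q(x_{1:T})}{p_\theta(x_{1:T})}=\frac{q(x_T)}{\mathcal N(x_T;0,I)}\prod_{t=2}^T\frac{q(x_{t-1}\mid x_t)}{p_\theta(x_{t-1}\mid x_t)}.\qquad\square$$
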